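# Local Consistency and the Worst-Case Length of Resolution Refutations

Claude

*Autonomous unpublished manuscript*

## Abstract

If $k$-consistency refutes a constraint satisfaction instance with $n$ variables and domain size $d$, then the direct encoding of that instance has a resolution refutation of length $O((nd)^{k+1})$. We show that this exponent is optimal up to an additive constant. For every fixed $k\ge 25$, every $d\ge2$, and every $n$ above a threshold polylogarithmic in $d$, there are instances of arity at most 16 that are refuted by $k$-consistency, but whose direct encodings need unrestricted resolution refutations of length $(nd)^{k-24}$. Hence every resolution-based clause-learning SAT-solver needs $\Omega((nd)^{k-25})$ conflicts on them. The case $d=2$ gives 16-CNF formulas on $n$ variables that are refutable in width $k$ and need length $n^{k-24}$, where the previous lower bound was about $n^{k/2}$. These results follow from a lower bound of $d^{k-21}$, for fixed $k$ and large $d$, on randomly constructed instances of tree-width at most $k$ with only polylogarithmically many variables.

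## 1. Introduction

Jeavons and Petke (2012) showed that a clause-learning SAT-solver, run on the direct encoding of a constraint problem, simulates $k$-consistency in expected polynomial time for every fixed $k$. Their analysis charges the solver for every no-good on at most $k$ variables, and there are about $(nd)^k$ of these. They closed by pointing out that such solvers have the whole of resolution available, and often seem to exploit structure better than local consistency does.

There is a concrete reason to expect an advantage. A no-good describes one tuple of values, whereas a general clause can describe an arbitrary product of *sets* of values. A solver might therefore handle huge numbers of no-goods at once, and refute everything that $k$-consistency refutes in, say, $(nd)^{0.6k}$ steps.

The lower bounds known to us leave this possibility open. For Boolean formulas, Atserias, Lauria, and Nordström (2016) proved that refutability in width $k$ is compatible with a length lower bound of $n^{\Omega(k)}$. Their optimised bound, for 4-CNF formulas, is about $n^{k/2}$. Berkholz (2012) obtained $\Omega(n^{k-1})$, but only for refutations that themselves have width $k$: his formulas have refutations of constant length in width $k+1$. For large domains, Atserias (2026) gives a bound of the form $d^{\Omega(k)}$ for clique formulas, which encode binary instances with $k$ variables.

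In this paper we determine the exponent up to an additive constant, for fixed $k$ and constraints of arity at most 16. In the worst case, instances of tree-width $k$ over a large domain need length $d^{k-O(1)}$ (Theorem 1). Instances refuted by $k$-consistency need length $(nd)^{k-O(1)}$ (Theorem 2). We place no restriction on the width, depth or regularity of the refutation.

Our instances are parity contradictions (Tseitin, 1968; Urquhart, 1987) on a long, narrow graph, as in the work of Beame, Beck, and Impagliazzo (2016). Each edge bit is replaced by a random function of a few variables. We borrow three tools from communication complexity:

- deleting error rows and columns along a refutation (Garg, Göös, Kamath, & Sokolov, 2020);
- density-restoring partitions (Göös, Pitassi, & Watson, 2020);
- discarding values that are dangerous for the other player (Chattopadhyay, Filmus, Koroth, Meir, & Pitassi, 2021).

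Sunflowers were used for related purposes by Lovett, Meka, Mertz, Pitassi, and Zhang (2022).

These tools divide the variables between two players and count the values of only one of them, which yields half of the desired exponent. The new step is to make this count twice, at two separate cuts of the instance, so that the counts multiply. A refutation can avoid holding two cuts only by sliding one cut along the instance. We show that at a suitably random place this forces it to remember the variables of both players.

## 2. Preliminaries

### 2.1 Constraint Satisfaction Problems and $k$-Consistency

A CSP instance consists of finitely many variables, a finite domain for each, and constraints. The *arity* of a constraint is the number of variables it involves. A *partial solution* is an assignment to some of the variables that satisfies every constraint lying among them. The *tree-width* of an instance is that of the graph joining variables that share a constraint.

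We use the characterisation of $k$-consistency due to Kolaitis and Vardi (2000), with the indexing of Jeavons and Petke (2012).

**Definition 1** *A **$k$-strategy** is a non-empty family of partial solutions, each on at most $k+1$ variables, that is closed under restriction, and in which every member on at most $k$ variables extends within the family to any further variable. An instance is **refuted by $k$-consistency** if it has no $k$-strategy.*

Every unsatisfiable instance of tree-width at most $k$ is refuted by $k$-consistency (see Atserias, Bulatov, & Dalmau, 2007).

### 2.2 Encodings

The *direct encoding* has one Boolean variable for each statement $v=a$. Its clauses say that each variable takes at least one value, that it takes at most one value, and that no forbidden tuple occurs.

**Definition 2** *A set of clauses is a **variable-wise encoding** of an instance $P$ if each Boolean variable can be read as a statement "$v\in A$" about a single variable of $P$, in such a way that each clause either is always true or follows from a single constraint of $P$.*

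**Example 1** *The direct encoding is variable-wise. So are the encodings of forbidden tuples that use the statements $v\le a$, or the binary digits of $v$, in place of the statements $v=a$.*

### 2.3 Inference Rules

Resolution derives $C\vee C'$ from $C\vee x$ and $C'\vee\neg x$. The *length* of a refutation is its number of clauses, and its *width* is the size of its largest clause.

Jeavons and Petke (2012, Theorem 1) proved that an instance is refuted by $k$-consistency exactly when its direct encoding has a *negative-hyper-resolution* refutation whose derived clauses have at most $k$ literals. Each step of such a refutation resolves away all the literals of an at-least-one clause against negative clauses. It can therefore be expanded into a resolution refutation of length $O(d(nd)^k)$.

Our lower bound holds for a more general kind of inference.

**Definition 3** *A **box** is a set of assignments of the form $B=\prod_v B(v)$, where $B(v)$ is a subset of the domain of $v$. It is an **axiom** if some one constraint is violated by all its members. A **box refutation** of fan-in $f$ is a sequence of boxes, ending with the set of all assignments, in which each box is an axiom or is contained in the union of at most $f$ earlier boxes, called its **premises**.*

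**Lemma 1** *A resolution refutation of a variable-wise encoding of $P$ gives a box refutation of $P$ with fan-in 2 and the same length.*

*Proof.* Replace each clause by the set of assignments of $P$ that falsify it. This set is a box. Initial clauses give axioms, and the box of a resolvent is covered by the boxes of its parents. □

## 3. Tree-Width and Resolution

**Theorem 1** *For every $k\ge22$ there is a constant $c$ such that, for all sufficiently large $D$, there is an unsatisfiable CSP instance $P$ with the following properties.*

1. *It has at most $(\log D)^c$ variables, domain size at most $D$, arity at most 16, and tree-width at most $k$.*
2. *Every resolution refutation of every variable-wise encoding of $P$ has length greater than $D^{k-21}$.*

The proof occupies this section and the next two. Put $h=\lfloor (k-9)/2\rfloor$, so that $h\ge6$. Throughout the proof, $h$ is fixed and $D$ tends to infinity. A *constant* may depend on $h$, and *polylog* means at most a constant power of $\log D$. Logarithms have base 2. The *density* of a set of assignments is its probability under the uniform distribution.

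### 3.1 The Instances

Let $L\le D$ be a multiple of $h$, to be chosen later. There are $L$ *cells*, numbered $1,\dots,L$. Each cell has one *red* and one *blue* variable, both with domain $\{1,\dots,D\}$.

A *site* is a non-empty set of at most four cells, any two of which differ by at most $h$. Join two distinct sites by an edge if they intersect. The *cells of an edge* are the cells common to its two ends. For each edge $e$, choose a uniformly random function $g_e$, with values in $\mathbb F_2$, of the variables in the cells of $e$.

List the sites as $\sigma_1,\dots,\sigma_m$ in non-decreasing order of their largest cell. For $0<t<m$, introduce a red variable $c_t$ and a blue variable $c'_t$ with domain $\{1,\dots,D\}$, two Boolean variables $u_t,u'_t$, and a further random function $g_t$. All the random functions are independent. Define the *labels* by
$$y_0=0,\qquad y_m=1,\qquad y_t=g_t(c_t,c'_t)+u_t+u'_t\quad(0<t<m).$$
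The labels are abbreviations, not variables. The instance $P$ has the following constraints over $\mathbb F_2$:
$$y_{t-1}+y_t=\sum_{e\text{ incident with }\sigma_t}g_e\qquad(1\le t\le m).\tag{1}$$

Adding the constraints gives $1=0$, so $P$ is unsatisfiable. It has $O(L)$ variables and arity at most 16.

For each $t$, with $p=\max\sigma_t$, form a bag from the variables of the cells in $[p-h,p]$ and the variables defining $y_{t-1}$ and $y_t$. These bags form a path decomposition of width at most $2h+9\le k$.

By Lemma 1, it remains to show that, for a suitable polylog $L$, the instance $P$ has no box refutation of fan-in 2 and length at most $D^{2h-11}$.

Each random function has at most six arguments, and each variable is an argument of at most a constant number $b$ of them. We need only one further property of these functions. For a prime $q$, a *$q$-array* is a family of assignments $x^{s,t}$, indexed by $(s,t)\in\mathbb F_q^2$, in which the value of each variable is a function of some single linear form in $(s,t)$.

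**Lemma 2** *With probability $1-o(1)$, the following holds for every prime $q$ with $\log^2D\le q\le D$, every set $E$ of at most $\log\log\log D$ of the functions, and every $q$-array. If each function in $E$ receives $q^2$ distinct inputs from the array, then each vector in $\mathbb F_2^E$ is attained by at least $q^2 2^{-|E|-1}$ members of the array.*

*Proof.* Assume that $E$ is non-empty. The number of members attaining a given vector is binomial with mean $q^22^{-|E|}$. By the Chernoff bound, it is below half its mean with probability at most $\exp(-q^22^{-|E|-3})$. For given $q$ and $|E|$, there are $\exp(O(|E|q\log D))$ choices of $E$, the vector, and the array on the arguments of $E$. A union bound completes the proof. □

From now on we fix functions with this property.

### 3.2 Rectangles

A *rectangle* is a product $X\times Y$, where $X$ is a set of assignments to red variables and $Y$ is a set of assignments to blue variables.

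Let $V$ be a set of red and blue variables. Let $E$ be a set of our functions, each having a red and a blue argument in $V$, and suppose that their arguments outside $V$ have fixed values. A partial assignment $\gamma$ to $V$ *freezes* a function in $E$ if it assigns all its red arguments in $V$, or all its blue arguments in $V$. A *core* is a pair $(\gamma,\zeta)$, where $\zeta$ specifies a value for each function frozen by $\gamma$. An assignment *matches* this core if it extends $\gamma$ and gives those functions those values.

**Lemma 3** *Let $K$ and $C$ be positive integer constants, let $|V|\le C\log D$, and let $X\times Y$ be a rectangle of assignments to $V$. There are sets $X_0,Y_0$ of density at most $D^{-K}$, and a family $\mathcal C$ of cores, each assigning at most $2K+2$ variables, such that:*

*(a) every member of $(X\setminus X_0)\times(Y\setminus Y_0)$ matches a core in $\mathcal C$;*

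*(b) for each $(\gamma,\zeta)\in\mathcal C$, every $z\in\mathbb F_2^E$ extending $\zeta$ is attained on $X\times Y$.*

*The size of $\mathcal C$ has a polylog bound depending only on $h$, $K$ and $C$.*

*Proof.* Put
$$r=|V|,\qquad C_1=K+1+(b+3)C,\qquad \rho=(\log D)^{C_1+6},\qquad \rho'=\rho\log D.$$
A non-empty set of assignments is *$\rho$-spread* on some variables if none of those variables takes any one value on more than a fraction $1/\rho$ of the set.

*Construction, and proof of (a).* For a core $(\gamma,\zeta)$, let $X(\gamma,\zeta)$ consist of the members of $X$ that agree with $\gamma$ and, together with $\gamma$, give the values $\zeta$ to the functions whose blue arguments are all assigned. Define $Y(\gamma,\zeta)$ symmetrically. The product of these two sets consists of the members of $X\times Y$ that match the core.

We build a tree of cores, rooted at the empty core. At a node $(\gamma,\zeta)$, start with $Z=X(\gamma,\zeta)$. While $Z$ has density at least $D^{-K-1}$ among all red assignments, choose a possibly empty assignment $\alpha$, to red variables outside $\gamma$, that maximises $|Z_\alpha|\rho'^{|\alpha|}$. Here $Z_\alpha$ is the set of members of $Z$ extending $\alpha$. Remove the *piece* $Z_\alpha$ from $Z$. When the loop ends, add what is left of $Z$ to $X_0$. Treat $Y(\gamma,\zeta)$ in the same way. The children of the node are all cores $(\gamma\cup\alpha,\zeta')$ for which $\alpha$ is a non-empty assignment chosen on either side and $\zeta'$ extends $\zeta$.

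By maximality, each piece is $\rho'$-spread outside $\gamma\cup\alpha$, and contains at least a fraction $\rho'^{-|\alpha|}$ of the current $Z$. If $\gamma\cup\alpha$ assigns $s$ variables of the piece's colour, then $D^{-s}\ge D^{-K-1}\rho'^{-s}$, so $s\le K+1$. Hence the tree has depth at most $2K+2$ and polylog branching. It therefore has polylog size, and $X_0,Y_0$ have density at most $D^{-K}$.

Let $\mathcal C$ consist of the nodes at which both sides have a piece with $\alpha$ empty. Suppose that a member of $(X\setminus X_0)\times(Y\setminus Y_0)$ matches a node outside $\mathcal C$. One of its two halves lies in a piece with $\alpha$ non-empty, so it matches a child of that node. Descending from the root proves (a).

*Proof of (b).* We extend $\gamma$ in steps, alternating between the colours. We maintain sets $X',Y'$ of assignments to the unassigned red and blue variables, with these properties:

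- together with $\gamma$, every member of $X'\times Y'$ lies in $X\times Y$ and agrees with $z$ on the frozen functions;
- both sets have density at least $D^{-C_1}$;
- the side about to move is $\rho$-spread, and the other side is $\rho'$-spread.

We start with the two pieces having $\alpha$ empty. If either colour is completely assigned, then every function is frozen and we are done. Otherwise, suppose that red is to move.

For a non-empty set $I$ of at most $C_1+2$ unassigned red variables, let $E_I$ be the set of unfrozen functions whose unassigned red arguments all lie in $I$. Then $|E_I|\le b|I|$. Call $x\in X'$ *bad for $I$* if less than a fraction $2^{-|E_I|-2}$ of the $y\in Y'$ give agreement with $z$ on $E_I$.

We claim that at most half of $X'$ is bad for some $I$. Otherwise, a fraction at least $1/(2r^{C_1+2})$ is bad for one particular $I$. Take a prime $q$ between $\log^2D$ and $2\log^2D$. Since $qr/\rho<1/(2r^{C_1+2})$, we can greedily choose $q$ of these bad assignments that pairwise differ in every variable. Now draw $q$ independent members of $Y'$. With probability at least $1-q^2r/\rho>1/2$, they also pairwise differ in every variable. By Markov's inequality, with probability greater than $1/2$, fewer than $q^22^{-|E_I|-1}$ of the $q^2$ pairs agree with $z$ on $E_I$. An outcome with both properties contradicts Lemma 2. This proves the claim.

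Let $Z$ be the set of members of $X'$ that are bad for no $I$. Choose a *non-empty* $\alpha$ maximising $|Z_\alpha|\rho'^{|\alpha|}$, add it to $\gamma$, and replace $X'$ by $Z_\alpha$, viewed on the remaining red variables. The new $X'$ is $\rho'$-spread. Comparing $\alpha$ with the most frequent value of a single variable shows that its density is at least $(D/\rho')^{|\alpha|-1}$ times the density of $Z$. Hence the set $I$ of variables assigned by $\alpha$ has size at most $C_1+2$.

Keep in $Y'$ only the assignments that now agree with $z$ on $E_I$. This retains a fraction at least $2^{-b|I|-2}\ge1/\log D$, so the new $Y'$ is $\rho$-spread.

The step divides each density by at most $2^{(b+3)|I|}$. No variable is assigned twice, so both densities always remain at least $D^{-K-1}2^{-(b+3)r}\ge D^{-C_1}$. All three properties are maintained. □

### 3.3 Simplifying a Refutation

Let $P^*$ be the instance with constraints (1) whose variables are the cell variables and the labels $y_1,\dots,y_{m-1}$, now treated as Boolean variables. A box of $P^*$ *pins* $t$ if it allows only one value of $y_t$. The *deficiency* of a box $B$ on a set of cells is $\sum_v(1-|B(v)|/D)$, summed over the variables of those cells. Divide the cells into $L/h$ *groups* of $h$ consecutive cells.

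**Lemma 4** *Put $w=4h+2$. There is a polylog integer $f$, independent of $L$, with the following property. Suppose that $P$ has a box refutation of fan-in 2 and length at most $D^{2h-11}$. Then, after fixing the values of one cell in each group, $P^*$ has a box refutation of fan-in $f$ and length at most $fD^{2h-11}$, in which every box is non-empty, has at most $w$ pins, and has deficiency $O(\log D)$ on the unfixed cells.*

*Proof.* We first apply a random restriction of a standard kind. For each $t$, choose one of $u_t,u'_t$ at random and give it a random value. In each group, choose a random cell and give its variables random values.

A box that restricts at least $5h\log D$ of the pairs $u_t,u'_t$ stays non-empty with probability at most $(3/4)^{5h\log D}\le D^{-2h}$. A box of total deficiency $\Delta$ stays non-empty with probability at most $\exp(-\Delta/(2h))$. So we can fix a restriction after which every non-empty box restricts fewer than $5h\log D$ of the remaining Boolean variables, and has deficiency $O(\log D)$. Discard the empty boxes, and call the others $B_1,B_2,\dots$.

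We define rectangles $G_0\supseteq G_1\supseteq\cdots$ of assignments to the variables $c_t,c'_t$, starting with all assignments. Let $R_l$ be the set of $t$ whose remaining Boolean variable is restricted by $B_l$. Put $V=\{c_t,c'_t:t\in R_l\}$, $E=\{g_t:t\in R_l\}$ and $K=2h$. Apply Lemma 3 to the projection on $V$ of the members of $G_{l-1}$ allowed by $B_l$. Obtain $G_l$ by deleting from $G_{l-1}$ the assignments that project into $X_0$ or $Y_0$. The total density deleted is $o(1)$, so every $G_l$ is non-empty.

On $B_l$, each label $y_t$ with $t\in R_l$ equals $g_t$ plus a constant. For each core in $\mathcal C$, form a new box of $P^*$ that restricts the cells as $B_l$ does, and pins the labels of the frozen functions as the core dictates. It has at most $2K+2=w$ pins.

Every member of this new box is induced by a member of $B_l$ whose $c$-variables lie in $G_{l-1}$. Indeed, Lemma 3(b) supplies the labels in $R_l$, and the unrestricted Boolean variables supply the others. Hence, if $B_l$ is an axiom, so is the new box. Otherwise the inducing assignment lies in a premise $B_i$. Since $G_{l-1}\subseteq G_i$, Lemma 3(a) shows that the induced assignment lies in one of the new boxes of $B_i$.

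The new boxes thus have polylog fan-in. For the last box, $V$ is empty, so Lemma 3(a) gives the empty core, and the new box is the set of all assignments. □

We now choose $L$ to be a multiple of $h$ between $f\log^2D$ and $2f\log^2D$. Assume, for a contradiction, that $P$ has a box refutation of fan-in 2 and length at most $D^{2h-11}$. From here on, $B_1,\dots,B_S$ denotes the refutation of $P^*$ given by Lemma 4, so $S\le fD^{2h-11}$, and "box" means one of these boxes.

## 4. Moving the Violated Constraint

Call a cell *open* if Lemma 4 did not fix it. A *point* is an assignment to the cell variables that respects the fixed cells. The *pattern* of a point $x$ is the vector of values $g_e(x)$ over all edges $e$. We write $x\in B$ if the box $B$ allows all the values of $x$.

An edge *crosses* $t$ if exactly one of its ends is among $\sigma_1,\dots,\sigma_t$. For a point $x$ and an open cell $j$, let $\tau$ be the index with $\sigma_\tau=\{j\}$, and set
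$$y_t=\sum_{e\text{ crosses }t}g_e(x)+[t\ge\tau],$$
where $[t\ge\tau]$ is 1 if $t\ge\tau$ and 0 otherwise. The resulting assignment violates constraint $\tau$ and no other. If it belongs to $B$, we say that $B$ *accepts $x$ at $j$*. An axiom can accept points at only one cell.

A cell is *relevant* to $B$ if it lies in $[\max\sigma_t-h,\max\sigma_t]$ for some pin $t$ of $B$. At most $w(h+1)$ cells are relevant. We use three facts.

**(A1)** All cells of an edge that crosses a pin are relevant.

**(A2)** If $B$ accepts $x$ at $j$, and an open cell $j'$ lies with $j$ in an interval of irrelevant cells, then $B$ accepts $x$ at $j'$.

**(A3)** Suppose that $B$ accepts $x$ at $j$, that $x'\in B$, and that $j'$ is open. Take a walk from $\{j\}$ to $\{j'\}$. Suppose that, among the edges crossing pins, the patterns of $x$ and $x'$ differ exactly on those used an odd number of times by the walk. Then $B$ accepts $x'$ at $j'$.

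The first two follow from the ordering of the sites. The third holds because the walk crosses $t$ an odd number of times exactly when the term $[t\ge\tau]$ changes.

### 4.1 Moves Within a Rectangle

Suppose that we are given a *list* of values for each variable in some interval of cells. Such a variable is *marked* at $x$ if its cell is fixed or its value in $x$ is on its list. A site or an edge is *clear* if its cells contain an unmarked red variable and an unmarked blue variable. A *window* is an interval of $h$ cells. It is a *red barrier* if all its red variables are marked, and a *blue barrier* if all its blue variables are marked.

**Lemma 5** *There is a polylog bound $\lambda$ with the following property. Let $B$ be a box, $J$ an interval of cells, and $U$ a rectangle of points that agree outside $J$. There are lists of size at most $\lambda$ for the variables of $J$, empty for irrelevant cells, such that the following holds. For every $x\in U\cap B$, and every set $F$ of edges inside $J$ that are clear at $x$, there is $x'\in U\cap B$ whose pattern differs from that of $x$, among the edges crossing pins, exactly on those in $F$.*

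*Proof.* Let $V$ be the set of variables of the open relevant cells in $J$. Let $E$ consist of the functions $g_e$ that have an argument in $V$ and whose edge crosses a pin. By (A1), for every edge crossing a pin, the arguments outside $V$ are constant on $U$.

Apply Lemma 3 to the projection of $U\cap B$ on $V$, with $K=2w(h+1)+1$. Since $K>|V|$, the sets $X_0,Y_0$ are empty. The list of a variable consists of the values given to it by the cores in $\mathcal C$.

The point $x$ matches one of these cores. That core assigns only variables marked at $x$, so it freezes no edge of $F$. Lemma 3(b) now supplies $x'$. □

Every window has at least $h-2$ open cells. Hence, for lists of size at most $\lambda$ and a uniformly random point,
$$\Pr[\text{a given window is a barrier of a given colour}]\le\beta,\qquad\text{where }\beta=(\lambda/D)^{h-2}.\tag{2}$$

**Lemma 6** *If an interval $J$ contains no barrier at $x$, then any two clear sites inside $J$ are joined by a walk of clear edges inside $J$.*

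*Proof.* Call $(i,j)\in J^2$ a *pair* if $|i-j|\le h$, the red variable of $i$ is unmarked, and the blue variable of $j$ is unmarked. Every clear site contains a pair. Two distinct sites containing the same pair are joined by a clear edge.

Let $i^*$ and $j^*$ be the last cells of $J$ with an unmarked red variable and an unmarked blue variable, respectively. Consider a pair with $i\le j$; the other case is symmetric. If $i\ne i^*$, then the next cell $i'$ with an unmarked red variable satisfies $i'\le i+h$, so the site $\{i,j,i'\}$ leads to the pair $(i',j)$. If $i=i^*$, then $J$ ends before $i+h$, so the site $\{i,j,j^*\}$ leads to $(i^*,j^*)$. Thus every pair leads to $(i^*,j^*)$. □

### 4.2 Moves Within a Box

A barrier involves only one colour. The next two lemmas use the full product structure of a box to cross a barrier, unless nearly all the variables of both colours are stuck.

Given a box $B$, call a variable $v$ of an open cell *rich* at $x$ if there are at least $\lambda+2\log^2D$ values $a\in B(v)$ such that setting $v$ to $a$ preserves the pattern of $x$. A cell is *rich* if it has a rich variable. This depends only on the values of $x$ within distance $h$ of the cell.

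**Lemma 7** *Fix a box $B$ and a window $Q$. For a random point $x$, the probability that $B$ allows the values of $x$ on $Q$, and that $Q$ has fewer than two rich cells, is at most $\mathrm{polylog}\cdot D^{-(2h-6)}$.*

*Proof.* In this event, some $h-3$ open cells of $Q$ are not rich. There are constantly many choices for these cells. Fix one choice, let $I$ be the set of their $2h-6$ variables, and fix all values outside $I$. It suffices to show that only polylog many assignments to $I$ are allowed by $B$ and make no variable of $I$ rich. Only constantly many patterns can occur, so we may count the assignments with one given pattern.

Let $q$ be a prime between $2^{b+1}(\lambda+2\log^2D)$ and twice that number. The sunflower lemma (Erdős & Rado, 1960) says that more than $s!(q-1)^s$ distinct sets of size $s$ include $q$ whose pairwise intersections all coincide. Regard each assignment as a set of $|I|$ variable–value pairs. If there are more than $|I|!(q-1)^{|I|}$ assignments, we obtain $q$ of them, $x^s$ for $s\in\mathbb F_q$, on which each variable is either constant or takes $q$ distinct values.

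Choose a non-constant variable $v$. Let $x^{s,t}$ be $x^s$ with the value of $v$ taken from $x^t$. A function has its common value throughout this array unless it depends on both $v$ and another non-constant variable. There are at most $b$ functions of that kind, and each receives $q^2$ distinct inputs. By Lemma 2, at least $q^22^{-b-1}$ members of the array have the common pattern. So, for some $s$, at least $q2^{-b-1}$ values of $v$ preserve the pattern of $x^s$. Then $v$ is rich at $x^s$, a contradiction. □

**Lemma 8** *Let $x\in B$, and fix lists of size at most $\lambda$. Suppose that neither $[p-h+1,p]$ nor $[p+1,p+h]$ is a barrier at $x$, and that every window inside their union has at least two rich cells. Then there are clear sites $\sigma^-\subseteq[p-h+1,p]$ and $\sigma^+\subseteq[p+1,p+h]$, and a point $\tilde x\in B$, such that:*

1. *$\tilde x$ differs from $x$ in at most four variables, all in $[p-h+1,p+h]$;*
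2. *every variable marked at $\tilde x$ is marked at $x$;*
3. *the patterns of $x$ and $\tilde x$ differ exactly on a path from $\sigma^-$ to $\sigma^+$.*

*Proof.* Let $i_1<i_2$ be the last two rich cells up to $p$, and let $i_3<i_4$ be the first two after $p$. The windows starting at $i_1+1$ and $i_2+1$ show that $i_3\le i_1+h$ and $i_4\le i_2+h$.

Extend $\{i_1,i_2\}$ to a clear site $\sigma^-$ by adding at most two cells of $[p-h+1,p]$. Similarly, extend $\{i_3,i_4\}$ to $\sigma^+$. Then
$$\sigma^-,\quad\{i_1,i_2,i_3\},\quad\{i_2,i_3,i_4\},\quad\sigma^+$$
is a path, and each of its edges has at least two of the four rich cells among its cells.

Choose a rich variable in each of the four cells, and a prime $q$ between $\log^2D$ and $2\log^2D$. For each chosen variable, take $q$ unlisted values that are allowed by $B$ and individually preserve the pattern. Form a $q$-array from $x$ by indexing these four sets of values by $s$, $t$, $s+t$ and $s+2t$.

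Functions that depend on at most one chosen variable keep their values throughout the array. The constantly many other functions each receive $q^2$ distinct inputs. By Lemma 2, some member $\tilde x$ of the array changes precisely the three edges of the path. □

## 5. The Lower Bound

We now complete the proof of Theorem 1. Put $H=D^{h-3}$ and $\theta=D^{1/h}$.

**Step 1: discarding points that lie in too many barriers.** We define rectangles $W_0\supseteq W_1\supseteq\cdots$, where $W_0$ is the set of all points. Given $W_{l-1}$, apply Lemma 5 to $B_l$ with $J=[1,L]$ and $U=W_{l-1}$. Call the barriers defined by the resulting lists the *global barriers of $l$*.

Fix a window $Q$ and a colour. Let $\alpha$ assign some of the variables of that colour in the open cells of $Q$, and let $u(\alpha)\le h$ be the number left unassigned. Complete $\alpha$ uniformly at random. The *load* of $\alpha$ at time $l$ is the expected number of $i\le l$ for which $Q$ is then a global barrier of $i$ of that colour. We call $\alpha$ *overloaded for $Q$* if its load is at least $H\theta^{-u(\alpha)}$.

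Let $W_l$ be the set of points that extend no assignment overloaded at time $l$, for any window or colour. This is a rectangle. Loads never decrease, so $W_l\subseteq W_{l-1}$.

By (2) and Markov's inequality, at any time a random point extends an assignment overloaded for a given window with probability at most
$$\eta=2^{h+1}S\beta\,\theta^h/H\le\mathrm{polylog}\cdot D^{-5}.\tag{3}$$
In particular, $W_S$ is non-empty.

Call $l$ *wide* if there are at least $L/4$ cells at which $B_l$ accepts some point of $W_{l-1}$. The index $S$ is wide. Let $l^*$ be the first wide index, and write $B^*=B_{l^*}$ and $W=W_{l^*-1}$. From now on, loads are taken at time $l^*-1$. We shall find an earlier wide index.

**Step 2: choosing a stretch of cells.** Remove the cells relevant to $B^*$ from $[1,L]$, and cut at the midpoint. This leaves constantly many intervals. One of them has length $\Omega(L)$ and contains a cell at which $B^*$ accepts some $x^\circ\in W$. We assume that it lies in the right half of $[1,L]$. In the other case, reverse left and right in the rest of the proof.

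This interval contains $\Omega(\log^2D)$ disjoint subintervals of length $4h+3(f+1)w(h+1)$. Choose one, $N$, on which $B^*$ has deficiency $o(1)$. Write $M=[p-2h+1,p+2h]$ for its first $4h$ cells, $T$ for its remaining cells, and $p'$ for its last cell. Then $p\ge L/2$. The length of $T$ ensures that it contains at least two open cells irrelevant to any given $f+1$ boxes.

By (A1) and (A2), every point of $B^*$ that agrees with $x^\circ$ outside $N$ is accepted by $B^*$ at every open cell of $N$.

**Step 3: choosing the values on $M$.** Let $x$ agree with $x^\circ$ outside $N$, and be uniformly random on the open cells of $N$. Let $\mathcal A$ be the set of $l<l^*$ that have a global barrier at $x$ inside $[1,p]$. Let $\mathcal A^+$ be the set of indices of the premises of the boxes $B_l$ with $l\in\mathcal A\cup\{l^*\}$. Both sets depend only on the values of $x$ up to cell $p$.

If $x\in W$, then each window is a global barrier at $x$ of a given colour for fewer than $H$ indices $l<l^*$. Hence
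$$x\in W\quad\Longrightarrow\quad|\mathcal A|\le2LH.\tag{4}$$

Consider the following four events.

1. $x\notin B^*\cap W$.
2. Some point obtained from $x$ by changing at most four variables of $M$ extends an assignment overloaded for a window inside $M$.
3. The event of Lemma 7 occurs for some box and some window inside $[p-h+1,p+h]$.
4. $x\in W$, and some $l\in\mathcal A^+$ has a global barrier at $x$ inside $[p+1,p']$.

We show that each has probability $o(1)$.

For event 1, the probability that $x\notin B^*$ is at most the deficiency of $B^*$ on $N$. Now fix a window, a colour, and a set of variables of that colour in the open cells of the window. Let $\alpha$ be the restriction of $x$ to this set, and let $\alpha_0$ be the part of $\alpha$ outside $N$. Since $x^\circ\in W$, the assignment $\alpha_0$ is not overloaded. If $\alpha\ne\alpha_0$, then $u(\alpha_0)\ge u(\alpha)+1$, and the expected load of $\alpha$ equals the load of $\alpha_0$. So $\alpha$ is overloaded with probability at most $1/\theta$. It follows that $\Pr[x\notin W]\le2^{h+1}L/\theta=o(1)$.

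Event 2 has probability $O(D^4\eta)=o(1)$, by (3).

Event 3 has probability at most $\mathrm{polylog}\cdot SD^{-(2h-6)}=o(1)$, by Lemma 7.

For event 4, condition on the values up to cell $p$. By (2) and (4), the probability is at most $f(2LH+1)\cdot2L\beta\le\mathrm{polylog}/D$.

Events 2 and 3 depend only on the values on $M$. We can therefore fix these values so that neither event occurs, and so that the union of events 1 and 4 has conditional probability at most $1/2$. This also fixes $\mathcal A$ and $\mathcal A^+$.

Let $U_0$ be the set of remaining possibilities for $x$ for which none of the four events occurs. These points agree outside $T$, and have density at least $1/2$ among the assignments to the open cells of $T$. They form a rectangle, because $B^*\cap W$ is a rectangle and each barrier condition concerns one colour. By (4), $|\mathcal A|\le2LH$.

**Step 4: the second count.** We define rectangles $U_0\supseteq U_1\supseteq\cdots$. If $l\notin\mathcal A$, put $U_l=U_{l-1}$. If $l\in\mathcal A$, apply Lemma 5 to $B_l$ with $J=T$ and $U=U_{l-1}$. Call the resulting lists *local*, and obtain $U_l$ by deleting the points at which they give a barrier inside $T$. The total density deleted is at most $2LH\cdot2L\beta=o(1)$, so every $U_l$ is non-empty.

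Call $l\in\mathcal A^+$ *live* if $B_l$ accepts a point of $U_l$ at a cell of $T$ that is irrelevant to $B_l$. We use the following observation twice.

> Suppose that $l\in\mathcal A\cup\{l^*\}$, and that at every open cell of $T$ irrelevant to $B_l$, the box $B_l$ accepts some point of $U_{l-1}$. Then some index smaller than $l$ is live.

To see this, note that $B_l$ accepts points at two different cells, so it is not an axiom. Choose an open cell of $T$ that is irrelevant to $B_l$ and to all its premises. A point of $U_{l-1}$ accepted there by $B_l$ is also accepted there by a premise $B_i$. Since $U_{l-1}\subseteq U_i$, the index $i$ is live.

By Step 2, the observation applies to $l^*$. Let $l<l^*$ be the least live index, and let $B_l$ accept $x\in U_l$ at the irrelevant cell $j\in T$.

Suppose that $l\in\mathcal A$. Then the local lists of $l$ give no barrier at $x$ inside $T$. For every open irrelevant cell $j'\in T$, the sites $\{j\}$ and $\{j'\}$ are clear, so Lemma 6 joins them by a walk of clear edges inside $T$. By Lemma 5 and (A3), $B_l$ accepts a point of $U_{l-1}$ at $j'$. The observation now gives a smaller live index, which is impossible. Hence $l\notin\mathcal A$.

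**Step 5: crossing $M$.** We now use the global lists of $l$. At $x$ there is no barrier inside $[1,p]$, because $l\notin\mathcal A$. There is none inside $[p+1,p']$, because event 4 does not occur. Since event 3 does not occur either, Lemma 8 applies to $B_l$ and $x$. It gives $\tilde x$, $\sigma^-$ and $\sigma^+$.

We claim that $\tilde x\in W$. Since $x\in W$, an overloaded assignment extended by $\tilde x$ would contain a changed variable. Its window would then lie inside $M$, and event 2 would occur. Thus $\tilde x\in W\subseteq W_{l-1}$.

Let $j'\le p$ be any open cell irrelevant to $B_l$. The point $\tilde x$ has no new marks. So Lemma 6 gives a walk from $\{j'\}$ to $\sigma^-$ inside $[1,p]$, and a walk from $\sigma^+$ to $\{j\}$ inside $[p+1,p']$, both using edges clear at $\tilde x$. Apply Lemma 5 at $\tilde x$, with $F$ the set of edges used an odd number of times by these walks. We obtain a point $x'\in W_{l-1}\cap B_l$.

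The two walks and the path from Lemma 8 together form a walk from $\{j'\}$ to $\{j\}$. Among the edges crossing pins of $B_l$, the patterns of $x$ and $x'$ differ exactly on those that this walk uses an odd number of times. By (A3), $B_l$ accepts $x'$ at $j'$.

There are at least $L/2-L/h-w(h+1)\ge L/4$ choices of $j'$. So $l$ is wide, contradicting the choice of $l^*$. Since $2h-11\ge k-21$, Theorem 1 follows. □

## 6. $k$-Consistency and SAT-Solvers

The instances of Theorem 1 have very few variables. This allows us to exchange domain size for number of variables at almost no cost.

**Theorem 2** *For every $k\ge25$ there is a constant $c$ such that, for all $d\ge2$ and all $n\ge(c\log d)^c$, there is a CSP instance with the following properties.*

1. *It has $n$ variables, domain size at most $d$ and arity at most 16, and it is refuted by $k$-consistency.*
2. *Every resolution refutation of its direct encoding has length at least $(nd)^{k-24}$.*

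*Proof.* Let $c_0$ be the constant of Theorem 1 for tree-width $k-2$. Let $P$ be the instance given by that theorem for
$$D=\left\lfloor nd/(\log (nd))^{c_0+1}\right\rfloor.$$

We construct an instance $P'$. Split the domain of each variable $v$ of $P$ into classes $A_1,\dots,A_s$ of size at most $d-1$, with $s\le\lceil D/(d-1)\rceil$. Replace $v$ by variables $v_1,\dots,v_s$, where $v_i$ has domain $A_i\cup\{*\}$, together with Boolean variables $o_{v,0},\dots,o_{v,s}$. Forbid the assignments
$$(o_{v,0}=0),\qquad(o_{v,s}=1),\qquad(o_{v,i-1}=1,\ v_i=*,\ o_{v,i}=0)\quad(1\le i\le s).$$
The *translation* of $v=a$ is $v_i=a$, where $a\in A_i$. Also forbid the translation of every tuple forbidden by a constraint of $P$.

The instance $P'$ has at most $(\log D)^{c_0}(4D/d+3)$ variables. This is at most $n$ when $c$ is large enough. Add unconstrained Boolean variables to make the number exactly $n$.

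Suppose that $P'$ has a $k$-strategy. Consider the partial assignments of $P$, on at most $k-1$ variables, whose translations belong to it. They form a non-empty family of partial solutions that is closed under restriction. Take a member on at most $k-2$ variables, and a further variable $v$. Within the strategy, extend its translation to $o_{v,0}$, which must receive the value 1. Whenever $o_{v,i-1}=1$, extend to $v_i$. If $v_i=*$, extend to $o_{v,i}$, which must receive the value 1, and then drop $o_{v,i-1}$ and $v_i$. At most $k+1$ variables are ever assigned. Since $o_{v,s}=1$ is forbidden, some $v_i$ receives a value in $A_i$, and this extends our member to $v$.

The family is therefore a $(k-2)$-strategy for $P$. This is impossible, since $P$ is unsatisfiable and has tree-width at most $k-2$. So $P'$ is refuted by $k$-consistency.

For the lower bound, read $v_i=a$ as $v=a$, read $v_i=*$ as $v\notin A_i$, read $o_{v,i}=0$ as $v\in A_1\cup\dots\cup A_i$, and read $o_{v,i}=1$ as its negation. Read the padding variables as constants. Under this reading, the direct encoding of $P'$ is a variable-wise encoding of $P$. By Theorem 1, its refutations have length greater than $D^{k-23}$, which is at least $(nd)^{k-24}$ when $c$ is large enough. □

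**Corollary 1** *For every fixed $k\ge25$ and all sufficiently large $n$, there is a CNF formula on at most $n$ variables, with at most 16 literals per clause, that has a resolution refutation of width $k$, but no resolution refutation of length less than $n^{k-24}$.*

*Proof.* Take $d=2$ in the proof of Theorem 2. Identify each two-valued variable of $P'$ with a Boolean variable, and write each forbidden tuple as a clause. This formula is again a variable-wise encoding of $P$, so the lower bound holds. By the theorem of Jeavons and Petke quoted in Section 2.3, the direct encoding of $P'$ has a negative-hyper-resolution refutation of width at most $k$. Under the identification, each of its steps becomes one resolution step. □

By a *resolution-based clause-learning solver* we mean one that introduces no new variables, and obtains each learned clause by the usual conflict analysis. That is, it resolves a falsified clause with the reasons for propagated literals, using each variable at most once (see Beame, Kautz, & Sabharwal, 2004).

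**Corollary 2** *On the direct encodings of the instances in Theorem 2, every run of a resolution-based clause-learning solver needs $\Omega((nd)^{k-25})$ conflicts to report unsatisfiability, whatever its branching strategy, restart policy and clause deletion policy.*

*Proof.* There are at most $nd$ Boolean variables, so each conflict contributes $O(nd)$ clauses to a resolution refutation. □

## 7. Conclusions

Counting no-goods gives an upper bound on the length of the refutations obtained from $k$-consistency. We have shown that, for fixed $k$, the exponent in this count is correct in the worst case up to an absolute additive constant, even for unrestricted resolution. The same holds for the dependence on domain size at tree-width $k$, under every variable-wise encoding. So when a resolution-based solver saves more than this, it must be using some feature of the instance beyond its tree-width or its level of consistency.

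Our instances are chosen at random and have arity 16, and we have not optimised the additive constants. The proof does not give explicit instances, binary constraints or 3-CNF formulas. It also does not cover encodings whose auxiliary variables relate several CSP variables, or solvers that learn linear inequalities. In each of these settings it remains to decide whether the full exponent is still required.
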